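\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sH}{\mathscr H}
\newcommand{\sI}{\mathscr I}
\newcommand{\sK}{\mathscr K}
\newcommand{\sL}{\mathscr L}
\newcommand{\sP}{\mathscr P}
\newcommand{\sQ}{\mathscr Q}
\newcommand{\br}{\boldsymbol r}
\newcommand{\by}{\boldsymbol y}
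\newcommand{\Mr}{\mathbb M_{\br}}
\newcommand{\nF}[1]{\|#1\|_F}
\DeclareMathOperator{\mulrank}{mulrank}

\title{A Short Proof of Guaranteed Tensor Recovery via\\
Normalized Block-Weighted Riemannian Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Zhou and Zhang that adaptive block-weighted Riemannian
gradient descent converges locally and linearly to a tensor of multilinear rank $\br$
when the measurements satisfy the tensor restricted isometry property at rank $2\br$.
We give a short, self-contained proof under the same hypotheses, with a smaller
contraction factor. Its only lemma is an identity that writes the error as a tangent
vector plus small mode products of the error itself. The identity shows that the
Riemannian gradient is close to the error, and a projection onto a line shows that the
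weighted step is close to the Riemannian gradient. The proof needs no formula for the
tangent projector, no analysis of the normal component, and no bounds on the step size.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many tasks in imaging, signal processing and machine learning require a large tensor
$\cT\in\mathbb R^{n_1\times\cdots\times n_d}$ to be reconstructed from a short vector
\[
  \by=\sL(\cT)\in\mathbb R^M
\]
of linear measurements. If $\cT$ is known to lie on the manifold $\Mr$ of tensors of
multilinear rank $\br=(r_1,\ldots,r_d)$, one looks for it by solving
\begin{equation}
  \min_{\cX\in\Mr}\ \tfrac12\|\sL(\cX)-\by\|_2^2 .
  \label{eq:problem}
\end{equation}
The usual assumption on $\sL$ is the tensor restricted isometry property
(TRIP)~\cite{RSS}. It holds with high probability for suitable dense random maps and for
the memory-efficient modewise maps of~\cite{HINPR}.

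Zhou and Zhang~\cite{ZZ} solve \eqref{eq:problem} by a form of Riemannian gradient
descent (RGD) in which the $d+1$ orthogonal blocks of the gradient receive adaptive
weights. Their main result \cite[Theorem~4.3]{ZZ} is local linear convergence under TRIP
at rank $2\br$. They derive it from eight lemmas and a four-term error decomposition.
Here we derive it from one identity and the triangle inequality
\[
  \|\text{error}-\text{step}\|
  \le\|\text{error}-\text{gradient}\|+\|\text{gradient}-\text{step}\| .
\]
The first term on the right involves neither the weights nor the step size, and the
second does not involve the curvature of $\Mr$.

\paragraph{Related work}
Riemannian optimization on $\Mr$ was developed for tensor completion by Kressner et
al.~\cite{KSV}, using the tangent spaces described by Koch and Lubich~\cite{KL}. The
proof in~\cite{ZZ} follows the scheme used by Wei et al.~\cite{WCCL} for matrices and by
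Cai et al.~\cite{CMWX} for tensors. In this scheme one confines the step size to an
interval and splits the error orthogonally into a tangent and a normal component. The
normal component is shown to be of second order by combining an explicit formula for the
tangent projector with a perturbation bound for singular subspaces. Its rank must then be
bounded separately before TRIP can be applied to it.

The closest earlier analysis is that of Luo and Zhang~\cite{LZ23,LZ24}, who treat the
Riemannian Gauss--Newton method and unweighted RGD, also in the presence of noise. They
too estimate the normal component through the tangent projector, but they telescope over
the modes and obtain a constant linear in $d$, where \cite{ZZ} has $2^d-1$;
see~\cite{BEU} for further curvature estimates. We borrow this telescoping, which also
underlies the error analysis of the truncated higher-order singular value decomposition
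(HOSVD)~\cite{VVM}. Our use of a pseudoinverse to bring in the least singular value is
standard and occurs in~\cite{ZZ} as well. The comparison of a gradient with the ideal
step $\cX-\cT$ is the basis of the framework of Chen et al.~\cite{CDXY} for RGD with a
fixed step size.

\paragraph{Contributions}
The simplification comes from two changes to this scheme.
\begin{itemize}
\item We give up orthogonality in the splitting of the error. The remainders can then be
taken to be mode products of the error itself, so that both their size and their rank
can be read off. This one identity replaces the projector formula, the subspace
perturbation lemma, and the norm and rank estimates for the normal component.
\item We estimate the step as a whole. Up to a factor controlled by TRIP, it is the
orthogonal projection of the Riemannian gradient onto the search line. This replaces the
step-size interval and the cross terms between the weights and the curvature.
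\end{itemize}

\noindent\textbf{Paper Outline.}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:algorithm} recalls the
method. Section~\ref{sec:convergence} states the convergence theorem and deduces that
of~\cite{ZZ}. Section~\ref{sec:conclusion} concludes, and the proof is in the Appendix.

\section{Preliminaries and Problem Formulation}
\label{sec:prelim}

Our notation follows~\cite{ZZ}. We write $[d]=\{1,\ldots,d\}$ and compare rank tuples
componentwise by $\preceq$. A matrix $A$ has spectral norm $\|A\|_2$, pseudoinverse
$A^\dagger$ and singular values $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. Tensors carry the
Frobenius inner product, and $\sI$ is the identity operator.

\subsection{Tensor notation}

The columns of the matricization $\cX_{(i)}$ are the mode-$i$ fibers of $\cX$, and
$\mulrank(\cX)$ lists the ranks of $\cX_{(1)},\ldots,\cX_{(d)}$. The mode-$i$ product is
defined by $(\cX\times_iA)_{(i)}=A\cX_{(i)}$. It multiplies every other matricization by
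a matrix on the right, and products in different modes commute. In particular,
\begin{equation}
  \mulrank(\cX\times_iA)\preceq\mulrank(\cX),
  \qquad
  \nF{\cX\times_iA}\le\|A\|_2\nF{\cX}.
  \label{eq:mode}
\end{equation}

\subsection{Fixed-rank tensor manifold}
\label{subsec:manifold}

Let $\cX\in\Mr$, let the columns of $V^{(i)}\in\mathbb R^{n_i\times r_i}$ be an
orthonormal basis of the column space of $\cX_{(i)}$, and put $P_i=V^{(i)}(V^{(i)})^T$.
The tangent space at $\cX$ is $\cS=\cS^{(0)}\oplus\cdots\oplus\cS^{(d)}$~\cite{KL}, where
\[
  \cS^{(0)}=\{\cY\times_1P_1\cdots\times_dP_d:\cY\in\mathbb R^{n_1\times\cdots\times n_d}\},
  \qquad
  \cS^{(k)}=\{\cX\times_kA:A\in\mathbb R^{n_k\times n_k},\ P_kA=0\}
\]
for $k\in[d]$. These are the usual core and factor blocks, with factor variations
$\dot V^{(k)}=AV^{(k)}$. They are mutually orthogonal, since the orthogonal projector
$\times_kP_k$ annihilates $\cS^{(k)}$ and fixes the other blocks. The mode-$k$ fibers of
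a tangent vector lie in the column space of $[V^{(k)}\ \dot V^{(k)}]$, so every tangent
vector has multilinear rank at most $2\br$.

\subsection{Truncated HOSVD}

The truncated HOSVD of $\cY$ is
$\sH_{\br}(\cY)=\cY\times_1\widehat P_1\cdots\times_d\widehat P_d$, where $\widehat P_i$
projects orthogonally onto the span of $r_i$ leading left singular vectors of
$\cY_{(i)}$. It satisfies the classical bound~\cite{DDV,VVM}
\begin{equation}
  \nF{\cY-\sH_{\br}(\cY)}^2
  \le\sum_{i=1}^d\nF{\cY\times_i(I-\widehat P_i)}^2
  \le d\,\nF{\cY-\cT}^2
  \qquad\text{for all }\cT\in\Mr .
  \label{eq:hosvd}
\end{equation}
The first inequality holds for any $d$ commuting orthogonal projectors, as one sees in a
common eigenbasis, and the second is the Eckart--Young theorem.

\subsection{Restricted isometry property}

\begin{definition}[TRIP, \cite{RSS}]
For $\delta\in(0,1)$, the map $\sL$ satisfies $\operatorname{TRIP}(\delta,2\br)$ if
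\[
  (1-\delta)\nF{\cY}^2\le\|\sL(\cY)\|_2^2\le(1+\delta)\nF{\cY}^2
  \qquad\text{whenever }\mulrank(\cY)\preceq2\br .
\]
\end{definition}

The constant $\delta$ is called $\delta_{2\br}$ in~\cite{ZZ}. Nothing else is assumed of
the linear map $\sL$, so modewise and dense measurements are covered alike.

\section{Adaptive Block-Weighted RGD}
\label{sec:algorithm}

We recall the iteration of \cite[Algorithm~2]{ZZ}. At $\cX_l\in\Mr$, let $\cS_l$ be the
tangent space, $\Pi_l^{(0)},\ldots,\Pi_l^{(d)}$ the orthogonal projectors onto its
blocks, and $\sP_{\cS_l}$ their sum. The Euclidean and Riemannian gradients of the
objective in \eqref{eq:problem} are
\[
  \cG_l=\sL^*(\sL(\cX_l)-\by),\qquad \cF_l=\sP_{\cS_l}\cG_l .
\]

\begin{definition}[Weights and search direction, \cite{ZZ}]
Given $\eta>0$, set, for $k=0,\ldots,d$,
\[
  s_{l,k}=\sqrt{\nF{\Pi_l^{(k)}\cG_l}^2+\eta^2},
  \qquad
  \omega_{l,k}=\frac{(d+1)s_{l,k}}{\sum_{j=0}^ds_{l,j}} .
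\]
The search direction is $\cZ_l=\sum_{k=0}^d\omega_{l,k}\Pi_l^{(k)}\cG_l\in\cS_l$, and the
weight deviation is $\rho_l=\max_k|\omega_{l,k}-1|$.
\end{definition}

One iteration consists of an exact line search and a truncation:
\begin{equation}
  \alpha_l=\frac{\langle\cG_l,\cZ_l\rangle_F}{\|\sL(\cZ_l)\|_2^2},
  \qquad
  \cX_{l+1}=\sH_{\br}(\cX_l-\alpha_l\cZ_l).
  \label{eq:iteration}
\end{equation}
Under $\operatorname{TRIP}(\delta,2\br)$ the denominator vanishes only if $\cZ_l=0$, and
in that case we set $\alpha_l=0$.

\section{Convergence Analysis}
\label{sec:convergence}

The results are stated in terms of
\[
  \sigma:=\min_{i\in[d]}\sigma_{r_i}(\cT_{(i)}),
  \qquad
  \rho_\eta(\Gamma):=\frac{d\,(\sqrt{\Gamma^2+\eta^2}-\eta)}{\sqrt{\Gamma^2+\eta^2}+d\eta}
  \quad(\Gamma\ge0).
\]
Since $s\mapsto d(s-\eta)/(s+d\eta)$ is increasing for $s\ge\eta$, so is $\rho_\eta$.

\begin{theorem}[Local linear convergence]
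\label{thm:main}
Let $\sL$ satisfy $\operatorname{TRIP}(\delta,2\br)$, and let $\by=\sL(\cT)$ with
$\cT\in\Mr$. Let $R>0$, $\rho_\star\in(0,1)$ and $\eta>0$ satisfy
$\rho_\eta((1+\delta)R)\le\rho_\star$ and
\[
  \gamma:=\frac{\sqrt d+1}{1-\delta}\Bigl(2\delta+\rho_\star+\frac{2dR}{\sigma}\Bigr)<1 .
\]
Then, from any $\cX_0\in\Mr$ with $\nF{\cX_0-\cT}\le R$, the iteration
\eqref{eq:iteration} stays in $\Mr$, and for all $l\ge0$,
\[
  \nF{\cX_l-\cT}\le\gamma^{\,l}\nF{\cX_0-\cT},
  \qquad \rho_l\le\rho_\star .
\]
\end{theorem}

This contains the theorem of Zhou and Zhang with its original constants.

\begin{corollary}[{\cite[Theorem~4.3]{ZZ}}]
\label{cor:ZZ}
Let $\sL$, $\cT$ and $\by$ be as above. Let $R>0$, $\rho_\star\in(0,1)$ and $\eta>0$
satisfy $\rho_\eta((1+\delta)R)\le\rho_\star$ and
\[
  \gamma_R:=\frac{2(\sqrt d+1)}{(1-\delta)(1-\rho_\star)}
  \Bigl[\delta+\rho_\star+\frac{(2^d-1)(1+\delta\rho_\star)}{\sigma}R\Bigr]<1 .
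\]
If $\cX_0\in\Mr$ and $\nF{\cX_0-\cT}<R$, then
$\nF{\cX_l-\cT}\le\gamma_R^{\,l}\nF{\cX_0-\cT}<R$ and $\rho_l\le\rho_\star$ for all
$l\ge0$.
\end{corollary}

\begin{proof}
Since $d\le2^d-1$, a termwise comparison gives $\gamma\le\gamma_R$.
\end{proof}

\begin{remark}[Relation to the original proof]
We keep four elementary ingredients of the proof in~\cite{ZZ}: the HOSVD bound
\eqref{eq:hosvd}, the consequences \eqref{eq:trip} of TRIP, the bound
\eqref{eq:weights} on the weights, and the inequality
$\nF{\cF_l-\cZ_l}\le\rho_l\nF{\cF_l}$. Each is justified here in a few lines. All the
other estimates are replaced by Lemma~\ref{lem:split} and Step~2 of the Appendix.
\end{remark}

\begin{remark}[Initialization]
As in \cite[Theorem~4.3]{ZZ}, the accuracy of $\cX_0$ is a hypothesis. Whether the
particular choice $\cX_0=\sH_{\br}(\sL^*\by)$ meets it is a separate question, which
matters for the sampling bounds of~\cite{ZZ} and is not considered here.
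\end{remark}

\section{Conclusion and Future Work}
\label{sec:conclusion}

Block-weighted RGD converges locally because its step is close to the Riemannian
gradient and the Riemannian gradient is close to the error. The one-step estimate
\eqref{eq:onestep} uses the search direction only through $\cZ_l\in\cS_l$ and
$\nF{\cF_l-\cZ_l}\le\rho_l\nF{\cF_l}$, so it also holds for other inexact gradients. Like
the analysis in~\cite{ZZ}, it treats the weights as a perturbation. It therefore does not
explain the acceleration observed in the experiments of that paper, which remains a
question for future work.

\appendix
\section*{Appendix: Complete Convergence Proof}
\setcounter{section}{1}
\setcounter{theorem}{0}

\begin{lemma}[Splitting of the error]
\label{lem:split}
Let $\cX,\cT\in\Mr$ and $\cE=\cX-\cT$. Then $\cE=\xi-\sum_{i=1}^d\cN_i$, where $\xi$ is
tangent to $\Mr$ at $\cX$, $\mulrank(\cN_i)\preceq2\br$, and
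$\nF{\cN_i}\le\nF{\cE}^2/\sigma$.
\end{lemma}

\begin{proof}
With $P_i$ as in Section~\ref{subsec:manifold}, put
$A_i=(I-P_i)\cE_{(i)}\cT_{(i)}^\dagger$, so that $P_iA_i=0$ and
$\|A_i\|_2\le\nF{\cE}/\sigma$. The rows of $(I-P_i)\cE_{(i)}=-(I-P_i)\cT_{(i)}$ lie in
the row space of $\cT_{(i)}$, so this matrix equals $A_i\cT_{(i)}$. That is,
\[
  \cE-\cE\times_iP_i=\cT\times_iA_i=\cX\times_iA_i-\cE\times_iA_i .
\]
Let $\sQ_i\cY=\cY\times_1P_1\cdots\times_iP_i$ and $\sQ_0=\sI$. Apply $\sQ_{i-1}$, which
fixes $\cX\times_iA_i$, and sum over $i$. The left side telescopes to $\cE-\sQ_d\cE$,
and we obtain
\[
  \cE=\underbrace{\sQ_d\cE+\sum_{i=1}^d\cX\times_iA_i}_{\xi}
  \;-\;\sum_{i=1}^d\underbrace{\sQ_{i-1}(\cE\times_iA_i)}_{\cN_i}.
\]
The terms of $\xi$ lie in $\cS^{(0)},\ldots,\cS^{(d)}$ by the definition of these blocks.
Since $\mulrank(\cE)\preceq2\br$, both claims about $\cN_i$ follow from \eqref{eq:mode}.
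\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Suppose that $\cX_l\in\Mr$. Put $\cE=\cX_l-\cT$ and $e=\nF{\cE}$, and drop the index $l$
from the other quantities.

\paragraph{Step 1: the gradient is close to the error.}
Let $\sK=\sP_{\cS}\sL^*\sL$, so that $\cF=\sK\cE$. For $\xi\in\cS$ and
$\mulrank(\cN)\preceq2\br$, TRIP gives
\begin{equation}
  \nF{\xi-\sK\xi}\le\delta\nF{\xi},
  \qquad
  \nF{\sK\cN}\le(1+\delta)\nF{\cN}.
  \label{eq:trip}
\end{equation}
The first bound holds because $\sI-\sK$ is self-adjoint on $\cS$, with quadratic form
$\nF{\xi}^2-\|\sL\xi\|_2^2$. The second holds because $\sK\cN\in\cS$, so that
$\nF{\sK\cN}^2=\langle\sL\sK\cN,\sL\cN\rangle\le(1+\delta)\nF{\sK\cN}\nF{\cN}$. In
particular, $\nF{\cF}\le(1+\delta)e$.

Apply $\sI-\sK$ to the splitting of Lemma~\ref{lem:split}. With
$\nu=\sum_i\nF{\cN_i}\le de^2/\sigma$ we have $\nF{\xi}\le e+\nu$, and hence
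\begin{equation}
  \nF{\cE-\cF}\le\delta(e+\nu)+(2+\delta)\nu
  \le\delta e+(1+\delta)\frac{2de^2}{\sigma}.
  \label{eq:first}
\end{equation}

\paragraph{Step 2: the step is close to the gradient.}
The blocks are orthogonal, so $\nF{\cF-\cZ}\le\rho\nF{\cF}$. The orthogonal projection
$\widehat\cF$ of $\cF$ onto $\mathbb R\cZ$ is at least as close to $\cF$ as $\cZ$ is.
Since $\langle\cG,\cZ\rangle_F=\langle\cF,\cZ\rangle_F$, we have
$\alpha\cZ=t\widehat\cF$ with $t=\nF{\cZ}^2/\|\sL\cZ\|_2^2$ (take $t=1$ if $\cZ=0$). By
TRIP, $|1-t|\le\delta/(1-\delta)$. Therefore
\begin{equation}
  \nF{\cF-\alpha\cZ}\le\nF{\cF-\widehat\cF}+|1-t|\,\nF{\widehat\cF}
  \le\Bigl(\rho+\frac{\delta}{1-\delta}\Bigr)(1+\delta)e .
  \label{eq:second}
\end{equation}

\paragraph{Step 3: the weights are close to one.}
Every $s_k$ lies between $\eta$ and $s:=\max_js_j\le\sqrt{\nF{\cF}^2+\eta^2}$. Thus
\begin{equation}
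  \rho=\max_k\frac{\bigl|\sum_{j\ne k}(s_k-s_j)\bigr|}{\sum_js_j}
  \le\frac{d(s-\eta)}{s+d\eta}
  \le\rho_\eta\bigl((1+\delta)e\bigr).
  \label{eq:weights}
\end{equation}

\paragraph{Step 4: induction.}
By \eqref{eq:hosvd} with $\cY=\cX_l-\alpha\cZ$ and the triangle inequality,
$\nF{\cX_{l+1}-\cT}\le(\sqrt d+1)\nF{\cE-\alpha\cZ}$. Adding \eqref{eq:first} and
\eqref{eq:second} therefore gives
\begin{equation}
  \nF{\cX_{l+1}-\cT}
  \le(\sqrt d+1)\Bigl[\frac{2\delta}{1-\delta}
  +(1+\delta)\Bigl(\rho+\frac{2de}{\sigma}\Bigr)\Bigr]e .
  \label{eq:onestep}
\end{equation}
Now assume $e\le R$. Then $\rho\le\rho_\star$ by \eqref{eq:weights}, and since
$1+\delta\le1/(1-\delta)$, we get $\nF{\cX_{l+1}-\cT}\le\gamma e\le R$. Moreover,
$\gamma<1$ forces $R<\sigma$, so by the Eckart--Young theorem no $(\cX_{l+1})_{(i)}$ has
rank below $r_i$. Hence $\cX_{l+1}\in\Mr$, and the theorem follows by induction on $l$.
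\qed

\end{document}
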